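# On stopping rules for inexact proximal Gauss-Newton methods: a lower bound for deterministic methods, matched by random stopping

Claude

*Autonomous unpublished manuscript*

**Abstract** An inexact proximal Gauss-Newton method for minimizing $\frac12\|F(x)\|^2+J(x)$ alternates linearizations of $F$ with inner loops of proximal steps, and it must decide when each loop ends. We study its local rate per unit of work, when a linearization costs as much as $\chi$ proximal steps and linear algebra is free. We assume that $J$ is convex, that $F'$ is Lipschitz and injective with closed range at the minimizer, and that known bounds on the data satisfy a small residual condition. In infinite dimension, no deterministic method can guarantee an exponent of convergence larger than an explicit number $\sigma_*$, whatever its inner solver and stopping test. If $F$ is also twice differentiable at the minimizer, an inversion-free method that stops its inner loops by tossing a coin reaches every exponent below $\sigma_*$ with high probability. On the same class we determine the optimal exponent of deterministic methods that fix the length of each loop beforehand, and prove that it is strictly smaller than $\sigma_*$.

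## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces. This paper concerns the problem

$$\min_x\ \Phi(x):=\tfrac12\|F(x)\|^2+J(x), \tag{$\mathcal P$}$$

with $F$ nonlinear and $J$ convex. The proximal Gauss-Newton method of Salzo and Villa [12] takes as $x_{n+1}$ the minimizer of

$$\tfrac12\|F(x_n)+F'(x_n)(x-x_n)\|^2+J(x). \tag{1}$$

Inexact versions were analyzed in [4] for convex constraints, and by Porta, Villa, Viola and Zach [11] for general $J$. Theorem 1 of [11] gives local linear convergence when the error in (1) is small compared with $\|x_n-x_*\|$. That test involves the unknown minimizer $x_*$, and the work needed to pass it is not counted. The experiments in [11] instead run a fixed number of inner iterations, and compare several such numbers by elapsed time.

We ask how much could be gained by the best possible inner solver and the best computable stopping test. We charge $\chi>0$ for an evaluation of $(F,F')$ and $1$ for a proximal step of $J$. A method has *exponent* $\sigma$ if its error after work $C$ decays like $e^{-\sigma C}$. Under the local assumptions of Section 2, we compute two numbers $\sigma_{\rm fix}<\sigma_*$ and prove the following.

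- No deterministic method can guarantee an exponent above $\sigma_*$. It may use all past information to stop its inner loops, and it may invert $F'(x_n)^*F'(x_n)$ for free (Theorem 1).
- A method that inverts nothing and stops its inner loops at random, without looking at the data, achieves every exponent below $\sigma_*$ with high probability (Theorem 2).
- Among deterministic methods that choose the length of each inner loop before starting it, the optimal exponent is exactly $\sigma_{\rm fix}$ (Theorem 3).

In the worst case, therefore, a coin is at least as good as every deterministic stopping test, and strictly better than every prescribed iteration count. The lower bounds use an infinite-dimensional space. The upper bounds require known constants and twice differentiability of $F$ at $x_*$. We do not prove that $\sigma_*$ is optimal among randomized methods, nor that a deterministic method attains it.

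The closest earlier results that we know of count one oracle only, or leave constant factors in the exponent undetermined. Yudin and Gasnikov [15] give lower bounds on the number of linearizations in Gauss-Newton methods. Gradient sliding [7, 5] attains the optimal order of calls to each of two oracles. The exact rate per gradient call is known for smooth strongly convex problems [2] and their composite version [13]. Such results cannot separate one stopping rule from another when the difference is a constant factor in the exponent.

Several of our tools are classical. The lower bound uses the resisting oracle of [10] and a chain split between two oracles, as in [1, 14]. The new feature is that the chain can be closed at whichever moment the method leaves its inner loop. Our inner step combines a two-term recurrence of Chebyshev type [3] with a reflection argument of Peaceman-Rachford type [8]. Random loop lengths appear in [6, 9], with guarantees up to constant factors.

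## 2 The algorithm and its convergence analysis

Fix $\alpha,\beta,L,\chi>0$ and $\kappa>1$ such that

$$h:=\alpha\beta^2L<1.$$

The corresponding condition in [11, Theorem 1] is stronger, as it implies $((1+\sqrt2)\kappa+1)h<1$. Let $\Omega\subseteq X$ be open and convex. Our assumptions are as follows.

**(A1)** $F:\Omega\to Y$ has an $L$-Lipschitz derivative, and $J:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

**(A2)** $\Phi$ has a local minimizer $x_*\in\Omega$, the operator $F'(x_*)$ is injective with closed range, and $\|F(x_*)\|<\alpha$, $\|F'(x_*)^\dagger\|<\beta$, $\|F'(x_*)\|<\kappa/\beta$.

**(A3)** $F'$ is Fréchet differentiable at $x_*$.

Assumption (A3) is not made in [11]. Our hard problems satisfy it, so the lower bounds hold with or without it.

**Definition 1** A *method* knows $\Omega$, the constants above and a starting point $x_0$. In outer iteration $n=0,1,\dots$ it does the following.

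1. It obtains $F$ and the whole operator $F'$ at one point of $\Omega$.
2. It makes $M_n\ge1$ successive calls to the oracle $(\gamma,y)\mapsto\operatorname{prox}_{\gamma J}(y)$.
3. It outputs $x_{n+1}$.

The method is *deterministic* if every query, every output and every decision to end step 2 is a function of the answers received so far. These functions are otherwise arbitrary. The *cost* of $x_n$ is $C_n=\sum_{i<n}(\chi+M_i)$.

Both the algorithm and the hard problems are governed by a scalar $t$, which we call the *clock*. Set

$$\mu=\beta^{-2},\quad \nu=\kappa^2\beta^{-2},\quad \delta=\alpha L,\quad c=\frac{\nu+\mu}2,\quad d=\frac{\nu-\mu}2,$$

$$T=\operatorname{arccosh}\frac1h,\qquad \Lambda_1=\operatorname{arccosh}\frac c{d+\delta}<T.$$

For $|t|\le T$ define $\theta(t)\ge0$ by

$$d\cosh\theta(t)+\delta\cosh t=c. \tag{2}$$

The function $\theta$ is even, strictly decreasing on $[0,T]$, and zero at $T$. Let $U(t)$ be the multiple of $\int_0^t\mathrm dr/\sinh\theta(r)$ for which $U(\Lambda_1)=\frac12$. It is finite at $\pm T$. Put

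$$\tau(t)=U^{-1}\big(\min\{U(t)+1,U(T)\}\big),\qquad \Lambda_M=U^{-1}\big(\min\{M/2,U(T)\}\big).$$

Then $\tau^M(-\Lambda_M)=\Lambda_M$. The set $\mathcal I=\{t>-T:\tau(t)<T\}$ is an open interval containing $-\Lambda_1$. The next lemma is proved in Section 4.

**Lemma 1** *Let $t\in\mathcal I$, $t^+=\tau(t)$, $\theta=\theta(t)$ and $\theta^+=\theta(t^+)$. Then*

$$t^+-t=\theta+\theta^+, \tag{3}$$

$$\gamma(t)^{-1}:=c-de^{-\theta}-\delta e^t=de^{\theta^+}+\delta e^{t^+}-c\ \in\ (0,c). \tag{4}$$

*The function*

$$\omega(t):=\frac{e^t\sinh\theta}{e^{t^+}\sinh\theta^+}=\frac{1-e^{-2\theta}}{e^{2\theta^+}-1} \tag{5}$$

*is an increasing bijection from $\mathcal I$ onto $(0,\infty)$, and $\omega(t)\frac{\mathrm d}{\mathrm dt}e^{\tau(t)}=e^t$.*

**Definition 2** Given $\sigma\in(0,\Lambda_1)$, define $a$, $b$, $\rho$ and $G$ by

$$\omega(a)=e^{-2\sigma},\qquad b=\tau(a),\qquad e^a+\rho=e^{-2\sigma}(e^b+\rho),\qquad G(t)=\frac{\sinh\theta(t)}{1+\rho e^{-t}}. \tag{6}$$

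A *plan* for $\sigma$ consists of $t_0\in(-T,0)$ and an integer $j\ge1$ such that $s:=\tau^j(t_0)$ lies in $[a,b]$ and $\sinh\theta(t_0)=G(s)$. Its *value* $\lambda$ is defined by

$$e^{-2\lambda-2\sigma j}=\frac{e^{t_0}(1+\rho e^{-T})}{e^s+\rho}. \tag{7}$$

Proposition 2 shows that $\rho>0$, that plans exist, and that all plans for $\sigma$ have the same value $\lambda(\sigma)$. It also shows that there is exactly one $\sigma_*\in(0,\Lambda_1)$ with

$$\lambda(\sigma_*)=\chi\sigma_*.$$

This number depends only on $h$, $\kappa$ and $\chi$.

We now describe the algorithm. Write $H(x)=F'(x)^*F'(x)$, and let

$$g_x(y)=F'(x)^*\big(F(x)+F'(x)(y-x)\big)$$

be the gradient of the quadratic term in (1). The state consists of the clock $t$, the linearization point $x$, and three more vectors $\bar x,u,p$. There are three moves. A superscript $+$ marks values after a move, $\theta=\theta(t)$ and $\theta^+=\theta(t^+)$, and vectors not mentioned are unchanged.

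**Advance.** For $t\in\mathcal I$, put $t^+=\tau(t)$, $\gamma=\gamma(t)$, $y=u+e^{-\theta}p$ and $\bar y=u+e^\theta p$. Compute

$$z=\operatorname{prox}_{\gamma J}\Big(y-\gamma\big[g_x(y)+de^{-\theta}(\bar y-y)+\delta e^t(\bar x-y)\big]\Big),$$

and define $\bar x^+,u^+,p^+$ by

$$\bar x^+=z+e^{t-t^+}(\bar x-z),\qquad u^++e^{\theta^+}p^+=y,\qquad u^++e^{-\theta^+}p^+=z+e^{t-t^+}(\bar y-z).$$

**Jump.** For $t\in[a,b]$, toss a new coin and put $t^+=T$ with probability

$$\pi(t)=\frac{e^t-e^a}{e^T-e^a}\cdot\frac{e^T+\rho}{e^t+\rho},$$

and $t^+=a$ otherwise. With $z=u+d^{-1}(H(x)-c)p$, set $\bar x^+=z+e^{t-t^+}(\bar x-z)$.

**Reset.** Let $t^+\in(-T,0)$ be given, with $t\ge-t^+$. Write $x=v+e^tq$ and $\bar x=v+e^{-t}q$, and set

$$x^+=v+e^{t^+}q,\qquad \bar x^+=v+e^{-t^+}q.$$

Evaluate $F$ and $F'$ at $x^+$, and put

$$z=v+\frac{g_{x^+}(x^+)-g_x(x^+)}{\delta(e^{t^+}-e^t)},\qquad u^+\pm p^+=z+\frac{\cosh\theta\pm1}{\cosh\theta^+\pm1}\,(u\pm p-z).$$

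Given a plan for $\sigma_*$, the method is

$$\begin{cases}
t=t_0,\quad x=\bar x=u=x_0,\quad p=0\\
\text{For } n=0,1,\dots\\
\quad\text{advance } j \text{ times, then jump}\\
\quad\text{while } t=a:\ \text{advance, then jump}\\
\quad\text{reset to } t^+=t_0,\ \text{and let } x_{n+1}=x^+.
\end{cases} \tag{8}$$

The evaluation made during a reset is step 1 of the next outer iteration. Each move needs a bounded number of products with $F'$ and its adjoint, and no inversion. The numbers $M_n$ of advances are independent and identically distributed, with a geometric tail.

Our main results are the following.

**Theorem 1** *Let $\varepsilon>0$, $X=\ell^2$, $Y=X\times\mathbb R$ and $x_0=0$. There is a ball $\Omega$ centered at $0$ with the following property. For every deterministic method and every $r>0$, there is a problem satisfying* (A1)–(A3) *for which $0<\|x_0-x_*\|\le r$ and every iterate produced satisfies*

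$$\|x_n-x_*\|\ge\frac{\sqrt{1-h}}\kappa\,e^{-(\sigma_*+\varepsilon)C_n}\|x_0-x_*\|.$$

*In this problem $F$ is analytic, and $J$ is the indicator function of a closed affine subspace.*

**Theorem 2** *Assume* (A1)–(A3) *and let $\varepsilon\in(0,\sigma_*)$. There are $r,K>0$ such that the following holds for all $\zeta\in(0,1)$. If $\|x_0-x_*\|\le r\sqrt\zeta$, then with probability at least $1-\zeta$ method* (8) *is well defined and*

$$\|x_n-x_*\|\le K\zeta^{-1/2}e^{-(\sigma_*-\varepsilon)C_n}\|x_0-x_*\|\qquad\text{for all } n.$$

**Theorem 3** *The number $\sigma_{\rm fix}=\max_{M\in\mathbb N,\,M\ge1}\Lambda_M/(\chi+M)$ satisfies*

$$\sigma_{\rm fix}<\sigma_*<\min\{\Lambda_1,\,T/\chi\}. \tag{9}$$

*For deterministic methods that choose $M_n$ before the first proximal call of iteration $n$, Theorem 1 holds with $\sigma_{\rm fix}$ in place of $\sigma_*$.*

*Conversely, for each $\varepsilon>0$ there is a deterministic method with constant $M_n$ such that, on every problem satisfying* (A1)–(A3)*,*

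$$\|x_n-x_*\|\le Ke^{-(\sigma_{\rm fix}-\varepsilon)C_n}\|x_0-x_*\|$$

*for some $K$, all $n$, and all $x_0$ close enough to $x_*$.*

The numbers $e^{-\Lambda_1}$ and $e^{-T}$ are the Chebyshev factors of the intervals $[\mu-\delta,\nu+\delta]$ and $[\mu-\delta,\mu+\delta]$. They correspond to counting only proximal calls or only linearizations. By (9), Theorem 1 is strictly stronger than both of these bounds.

We prove three propositions and then Theorem 2. Theorems 1 and 3 are proved in Section 3. For $t\in[a,b]$, let $\widetilde{\mathbb E}$ denote the mean for the distribution of $t^+$ on $\{a,T\}$ determined by $\widetilde{\mathbb E}\,e^{t^+}=e^t$.

**Proposition 1** *Run the clock of a plan for $\sigma$ as in* (8)*, from $t_0$ until it reaches $T$ after $M$ advances. Let $\Psi\ge0$ evolve with it so that*

$$e^{t^+}\Psi^+\le e^t\Psi\ \text{ at advances},\qquad \widetilde{\mathbb E}[e^{t^+}\Psi^+]\le e^t\Psi\ \text{ at jumps}. \tag{10}$$

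*Let $W$ start at $1$ and be multiplied by $e^{t^+-t}$ at advances and by $(1+\rho e^{-t})/(1+\rho e^{-t^+})$ at jumps. Then $W\Psi$ is a supermartingale. After $k$ advances, $We^{-2\sigma k}$ is bounded below by a positive constant depending only on the plan, and at the end $W=e^{2\lambda+2\sigma M}$. In particular,*

$$\mathbb E\big[e^{2\lambda+2\sigma M}\Psi_{\rm end}\big]\le\Psi_{\rm start}. \tag{11}$$

*Proof* The law of a jump has density $(e^{t^+}+\rho)/(e^t+\rho)$ with respect to the law defining $\widetilde{\mathbb E}$. Hence at a jump

$$\mathbb E[W^+\Psi^+]=We^{-t}\,\widetilde{\mathbb E}[e^{t^+}\Psi^+]\le W\Psi.$$

At an advance, $W^+\Psi^+\le W\Psi$ directly. From the $j$th advance on,

$$W=e^{2\lambda+2\sigma k}\,\frac{1+\rho e^{-T}}{1+\rho e^{-t}}.$$

Indeed, this holds for $k=j$ and $t=s$ by (7). Jumps preserve it by definition, and advances from $a$ to $b$ preserve it by (6). The claims on $W$ follow. Since $\pi(b)>0$, $M$ is almost surely finite, and Fatou's lemma gives (11). □

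The lower bounds rest on a scalar recursion. A *path* is a sequence $r_0,r_1,\dots$ in $\mathcal I$, together with the numbers given by $w_0=1$, $B_0=0$ and

$$w_{k+1}=\omega(r_k)w_k,\qquad e^{\tau(r_k)}w_{k+1}+B_{k+1}=e^{r_k}w_k+B_k,\qquad D_k=w_k+e^{-T}B_k. \tag{12}$$

In Section 3, an inner loop that stops after $k$ calls will multiply our lower bound on the squared error by $D_k$. The *path of a plan* has $r_k=\tau^k(t_0)$ for $k<j$ and $r_k=a$ for $k\ge j$.

**Proposition 2** *Let $\sigma\in(0,\Lambda_1)$.*

(i) *We have $\rho>0$, and a plan for $\sigma$ exists.*

(ii) *Its path satisfies $B_k>0$ and $D_k\ge e^{-2\lambda-2\sigma k}$ for all $k\ge1$. Moreover, $w_k$ and $B_k$ tend to zero geometrically.*

(iii) *We have $\lambda<T$, and $\Lambda_M<\lambda+\sigma M$ for every integer $M\ge1$.*

(iv) *The value $\lambda$ does not depend on the choice of the plan. It is nonincreasing in $\sigma$, continuous in $(\sigma,h,\kappa)$, and tends to $0$ as $\sigma\to\Lambda_1$. The equation $\lambda(\sigma)=\chi\sigma$ has exactly one solution.*

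*Proof* (i) Since $\omega(-\Lambda_1)=e^{-2\Lambda_1}$, we have $a>-\Lambda_1$. Hence $U(a)+U(b)>0$, so $|a|<b$ and $\theta(a)>\theta(b)$. By (5), $e^{b-2\sigma}>e^a$, which gives $\rho>0$. Equations (5) and (6) also give $G(a)=G(b)$.

For each $s\in[a,b]$ there is a unique $t_0(s)\in(-T,-|s|)$ with $\sinh\theta(t_0(s))=G(s)$. The function $U(s)-U(t_0(s))$ is continuous and positive, and its values at $a$ and $b$ differ by one. It therefore takes an integer value $j\ge1$, and this gives a plan.

(ii) Write $t_k=\tau^k(t_0)$. For $k\le j$, equations (5) and (12) telescope to

$$w_k=\frac{e^{t_0}\sinh\theta(t_0)}{e^{t_k}\sinh\theta(t_k)},\qquad B_k=e^{t_0}\Big(1-\frac{\sinh\theta(t_0)}{\sinh\theta(t_k)}\Big). \tag{13}$$

For $1\le k\le j$ we have $t_0<t_k<-t_0$, so $B_k>0$.

By (13), the inequality $B_k\le\rho w_k$ is equivalent to $G(t_k)\le G(s)$, and equality holds for $k=j$. The function $G$ is log-concave, because

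$$d^2\sinh^2\theta(t)=(\mu-\delta\cosh t)(\nu-\delta\cosh t) \tag{14}$$

and $\log(1+\rho e^{-t})$ is convex. As $G(a)=G(b)$ and $t_k\le a$ for $k<j$, we get $G(t_k)\le G(a)\le G(s)$. Thus $B_k\le\rho w_k$ for $k<j$.

From $B_j=\rho w_j$ and $e^sw_j+B_j=e^{t_0}$ we obtain $D_j=e^{-2\lambda-2\sigma j}$. By (6), each later step multiplies both $w_k$ and $B_k$ by $e^{-2\sigma}$. This proves the claims for $k\ge j$.

For the remaining indices, (12) gives

$$1-\frac{D_{k+1}}{D_k}=\frac{\Gamma(r_k)}{e^T+B_k/w_k},\qquad \Gamma(t)=e^T-e^t-\omega(t)\big(e^T-e^{\tau(t)}\big).$$

For $k=j$ this reads $\Gamma(a)/(e^T+\rho)=1-e^{-2\sigma}>0$. By Lemma 1, $\Gamma'=-\omega'\cdot(e^T-e^\tau)\le0$. For $k<j$ we have $r_k\le a$ and $0\le B_k/w_k\le\rho$, so $D_{k+1}\le e^{-2\sigma}D_k$. Backward induction from $k=j$ completes the proof of (ii).

(iii) Let $\Psi=1$ before the first advance and $\Psi=e^{-T-t}$ afterwards. This satisfies (10), and (11) gives $\lambda<T$.

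By Lemma 1, the map $e^t\mapsto e^{\tau(t)}$ has the strictly decreasing positive derivative $1/\omega(t)$ for $t\in\mathcal I$. To the right of $\mathcal I$ it is constant. It is therefore concave, and its tangent inequality at $r_k$ yields, for any path,

$$e^{\tau(t)}w_{k+1}+B_{k+1}\le e^tw_k+B_k\qquad(|t|\le T), \tag{15}$$

with strict inequality if $t\ne r_k$. Apply (15) $M$ times to the path of the plan, starting from $t=-\Lambda_M$. This gives

$$D_M\le w_M+e^{-\Lambda_M}B_M\le e^{-2\Lambda_M}.$$

The first inequality is strict if $\Lambda_M<T$, because $B_M>0$. The second is strict if $\Lambda_M=T$, because $r_0\ne-T$. Now use (ii).

(iv) Take a second plan, with data $\hat\sigma,\hat\lambda$ and path $(\hat w_k,\hat B_k)$. Run the clock of the first plan, and set $\Psi=\hat w_k+e^{-t}\hat B_k$ after $k$ advances. Then (10) holds, by (15) and because $e^t\Psi$ is affine in $e^t$. From (11) and (ii),

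$$\mathbb E\big[e^{2(\lambda-\hat\lambda)+2(\sigma-\hat\sigma)M}\big]\le1.$$

Thus $\sigma\ge\hat\sigma$ implies $\lambda\le\hat\lambda$. This proves independence of the plan and monotonicity.

Suppose that $(\sigma,h,\kappa)$ converges to a limit with $0<\sigma\le\Lambda_1$. Then $a,b,\rho$ converge, and every subsequence has a further subsequence along which $s,t_0,j$ converge. If $\sigma<\Lambda_1$ in the limit, the limiting data form a plan, which proves continuity. If $\sigma=\Lambda_1$ in the limit, then $b=-a=\Lambda_1$, $\rho=0$ and $t_0=-|s|$. The relation $1\le j=U(s)+U(|s|)$ forces $s=\Lambda_1$ and $j=1$, so (7) gives $\lambda=0$.

Finally, $\lambda(\sigma)-\chi\sigma$ is continuous and strictly decreasing. It is negative near $\Lambda_1$, and positive near $0$ by (iii) with $M=1$. □

We turn to the vector iteration. The moves commute with translations, so assume $x_*=0$. Let $H=H(0)$ and $g_*=F'(0)^*F(0)$. Then $-g_*\in\partial J(0)$ by first-order optimality. Define the self-adjoint operator $S$ by $\langle Sx,y\rangle=\langle F(0),F''(0)[x,y]\rangle$. By (A1)–(A3),

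$$g_x(y)=g_*+Sx+Hy+o(\|x\|+\|y\|),\qquad H(x)=H+O(\|x\|), \tag{16}$$

and the operators $K_1=(H-c)/d$ and $K_2=S/\delta$ have norm less than one. The *model moves* are the three moves with the remainders in (16) omitted. Put

$$Q_K(r;y,\bar y)=e^{-r}\|y\|^2+e^r\|\bar y\|^2+2\langle y,K\bar y\rangle,$$

$$\Psi=d\,Q_{K_1}\big(-\theta;\,u+e^{-\theta}p,\,u+e^\theta p\big)+\delta\,Q_{K_2}(t;x,\bar x). \tag{17}$$

**Proposition 3** *The model advances and jumps satisfy* (10) *with the energy* (17)*. The model resets satisfy $\Psi^+\le\Psi$.*

*Proof* We use two identities, both checked by expansion. First, if $\bar y^+=z+e^{r-r^+}(\bar y-z)$, then

$$e^{r^+}Q_K(r^+;y,\bar y^+)-e^rQ_K(r;y,\bar y)=2(e^{r^+}-e^r)\langle z,Ky+e^r\bar y\rangle+(e^{r^+}-e^r)^2\|z\|^2. \tag{18}$$

Second,

$$Q_K(r;u+e^rp,u+e^{-r}p)=\sum_\pm(\cosh r\pm1)\big\langle u\pm p,(1\pm K)(u\pm p)\big\rangle. \tag{19}$$

The right side of (19) is even in $r$ and affine in $\cosh r$. For $\|K\|\le1$ its slope is

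$$2\|u\|^2+2\|p\|^2+4\langle u,Kp\rangle\ \ge\ 2\|u+Kp\|^2. \tag{20}$$

*Advance.* Let $\xi=(H-c)y+de^{-\theta}\bar y+Sx+\delta e^t\bar x$. By (4), the argument of the proximal map is $-\gamma(g_*+\xi)$. Hence $-g_*-\xi-z/\gamma\in\partial J(z)$, and monotonicity of $\partial J$ gives $\langle z,\xi+z/\gamma\rangle\le0$.

Apply (18) to the first term of (17) with $(r,r^+)=(-\theta,\theta^+)$, and to the second with $(r,r^+)=(t,t^+)$. The two increments $r^+-r$ agree by (3). Since (19) is even in $r$, the updated terms add up to $\Psi^+$. By (4), $d(e^{\theta^+}-e^{-\theta})+\delta(e^{t^+}-e^t)=2/\gamma$. Therefore

$$e^{t^+-t}\Psi^+-\Psi=2(e^{t^+-t}-1)\langle z,\xi+z/\gamma\rangle\le0.$$

*Jump.* Here $z=u+K_1p$. Let $\Delta=\widetilde{\mathbb E}(e^{t^+}-e^t)^2$. By (18), the second term of (17) contributes $\delta\Delta\|z\|^2$ to $\widetilde{\mathbb E}[e^{t^+}\Psi^+]-e^t\Psi$. By (2),

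$$d\,\widetilde{\mathbb E}\big[e^{t^+}(\cosh\theta^+-\cosh\theta)\big]=-\delta\,\widetilde{\mathbb E}\big[e^{t^+}(\cosh t^+-\cosh t)\big]=-\frac{\delta\Delta}2.$$

By (20), the first term therefore contributes at most $-\delta\Delta\|z\|^2$.

*Reset.* Here $z=v+K_2q$. Let

$$\Delta=\delta(\cosh t-\cosh t^+)=d(\cosh\theta^+-\cosh\theta)\ge0.$$

By (19) and (20), the second term of (17) decreases by at least $2\Delta\|z\|^2$. Each of $u^+\pm p^+$ is a convex combination of $u\pm p$ and $z$. By convexity of the forms in (19), the first term increases by at most $\Delta\sum_\pm\langle z,(1\pm K_1)z\rangle=2\Delta\|z\|^2$. □

*Proof (Theorem 2)* The clock takes finitely many values. For each of them, $\Psi^{1/2}$ is a continuous seminorm of the state that dominates a positive multiple of $\|x\|+\|\bar x\|$. For $t<T$ it is equivalent to the norm of the whole state.

The remainders in a reset involve only $x$ and $\bar x$, and proximal maps are nonexpansive. Hence, by (16), the outcome of each move differs from that of the model move by $o(\Psi^{1/2})$. There is thus $\eta>0$ such that, while $\Psi\le\eta$, the next move is well defined and the inequalities of Proposition 3 hold up to a factor $e^{2\varepsilon/3}$.

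Accumulate the weight $W$ of Proposition 1 over all outer iterations, leaving it unchanged at resets. After $i$ moves, put $Z=e^{-2\varepsilon i/3}W\Psi$. Stopped when $\Psi$ first exceeds $\eta$, this is a nonnegative supermartingale. If the moves so far include $n$ resets and $N$ advances, then $i\le3N$. Since $\lambda=\chi\sigma_*$, there is a constant $c_0>0$ such that

$$Z\ge c_0\,e^{2(\sigma_*-\varepsilon)(\chi n+N)}\,\Psi.$$

By the maximal inequality for nonnegative supermartingales, $\sup Z\le\Psi_{\rm start}/\zeta$ with probability at least $1-\zeta$. If $\Psi_{\rm start}\le c_0\eta\zeta$, the process is never stopped on this event. Since $\Psi_{\rm start}$ is at most a constant times $\|x_0-x_*\|^2$, the theorem follows. □

## 3 Lower bounds

### 3.1 Arbitrary stopping rules

Write $\ell^2=X_-\oplus X_+$ with both summands infinite-dimensional. Let $H$ act as $\mu$ on $X_-$ and as $\nu$ on $X_+$. We first consider the problem

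$$\min_{x\in\mathcal A}\ \tfrac12\langle x,(H+S)x\rangle, \tag{21}$$

where $S$ is self-adjoint with $\|S\|\le\delta$, and $\mathcal A$ is a closed affine subspace. The method knows $H$. An evaluation at $x$ returns $Sx$, and a proximal call at $y$ returns the projection $P_{\mathcal A}y$.

**Proposition 4** *Let $\sigma\in(0,\Lambda_1)$ and $V_0>0$. For every deterministic method there are $S$ and $\mathcal A$ such that the solution $x_*$ of* (21) *and all iterates produced satisfy*

$$0<(\mu-\delta)\|x_*\|^2\le V_0,\qquad c\,\|x_n-x_*\|^2\ge V_0\prod_{i<n}e^{-2\lambda(\sigma)-2\sigma M_i}.$$

*Proof* Fix the path of a plan for $\sigma$. We build $S$ and $\mathcal A$ while the method runs. Call a vector *fresh* if it is orthogonal to all points queried or output so far, and to all vectors chosen earlier. Both $X_-$ and $X_+$ always contain fresh unit vectors. Outer iteration $n$ starts with a number $V_n>0$.

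*During the inner loop.* Suppose that the method has announced its $(k+1)$st proximal query of iteration $n$. Put $t=r_k$ and use the notation of Lemma 1. Take the plane spanned by a fresh unit vector of $X_-$ and one of $X_+$. On this plane $(H-c)/d$ is the reflection in a line. Choose orthogonal vectors $f,\tilde f$ in it with

$$\|f\|^2=\gamma V_nw_k,\qquad \|\tilde f\|^2=\gamma V_nw_{k+1},\qquad (H-c)(f+\tilde f)=-d\big(e^{-\theta}f+e^{\theta^+}\tilde f\big).$$

To see that this is possible, take any orthogonal pair with these lengths. By (5), the vectors $f+\tilde f$ and $-e^{-\theta}f-e^{\theta^+}\tilde f$ have equal norms, so some reflection exchanges them. Any two reflections of a plane in a line are conjugate by an isometry, and applying that isometry to the pair gives the required vectors.

Set $\xi=f+\tilde f$ and $\eta=-e^tf-e^{t^+}\tilde f$. Then

$$H\xi+\delta\eta=\frac{f-\tilde f}\gamma,\qquad \frac\delta2\big(\|\xi\|^2-\|\eta\|^2\big)=V_n(B_{k+1}-B_k). \tag{22}$$

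The first identity follows from (4). The left side of the second equals

$$-\gamma V_n\big(e^tw_k\,\delta\sinh t+e^{t^+}w_{k+1}\,\delta\sinh t^+\big).$$

By (2) and (4), $\delta\sinh t=d\sinh\theta-1/\gamma$ and $\delta\sinh t^+=1/\gamma-d\sinh\theta^+$. The terms containing $d$ cancel by (5). What remains is $V_n(e^tw_k-e^{t^+}w_{k+1})$, as required by (12).

*When the method stops.* Suppose that the loop ends after $M=M_n$ calls. Since $B_M\ge0$, we can choose a fresh $o\in X_-$ with

$$\delta\sinh T\,\|o\|^2=V_ne^{-T}B_M.$$

Let $E_n$ be the span of $o$ and the $M$ planes. Summing over these planes, set

$$\xi_n=o+\sum\xi,\qquad \eta_n=-e^To+\sum\eta.$$

By (22) and the choice of $o$, we have $\|\xi_n\|=\|\eta_n\|$. Define $S$ on $E_n$ as $\delta$ times a reflection exchanging $\xi_n$ and $\eta_n$. Finally, put

$$V_{n+1}=V_nD_M.$$

*The problem.* The spaces $E_n$ are mutually orthogonal and invariant under $H$. Let $S$ vanish on the orthogonal complement of their sum. Number the pairs $(f_i,\tilde f_i)$, $i\ge1$, consecutively through the whole run, and let $\gamma_i$ be their step sizes. Let $o_i$ be the vector $o$ if the $i$th pair is the last of an inner loop, and $0$ otherwise. Define

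$$e_i=\tilde f_i+o_i+f_{i+1},\qquad \mathcal A=f_1+\overline{\operatorname{span}}\{e_i:i\ge1\}.$$

The vectors $f_1,e_1,e_2,\dots$ are mutually orthogonal.

Every oracle answer is determined at the time of the query. A point evaluated in iteration $n$ is orthogonal to $E_n,E_{n+1},\dots$, so its image under $S$ involves only earlier spaces. The $i$th proximal query $y$ is orthogonal to $e_i,e_{i+1},\dots$, so

$$P_{\mathcal A}y=f_1+\sum_{l<i}\frac{\langle y,e_l\rangle}{\|e_l\|^2}\,e_l,$$

and all these vectors have been chosen. The simulated run is therefore the true run of the method on (21).

*The solution.* Since $\mu-\delta e^T=-\delta\sinh T$, equation (22) gives

$$(H+S)\xi_n=\sum_{i\text{ in iteration }n}\Big(\frac{f_i-\tilde f_i}{\gamma_i}-\delta\sinh T\;o_i\Big). \tag{23}$$

It follows that

$$(\mu-\delta)\|\xi_n\|^2\le\langle\xi_n,(H+S)\xi_n\rangle=V_n-V_{n+1}.$$

Hence $x_*:=\sum_n\xi_n=f_1+\sum_ie_i$ converges, lies in $\mathcal A$, and satisfies $0<(\mu-\delta)\|x_*\|^2\le V_0$. By (23),

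$$\langle(H+S)x_*,e_i\rangle=-\frac{\|\tilde f_i\|^2}{\gamma_i}-\delta\sinh T\,\|o_i\|^2+\frac{\|f_{i+1}\|^2}{\gamma_{i+1}}.$$

Inside a loop, $o_i=0$ and the other two terms cancel. At the end of a loop the expression equals $-V_nw_M-V_ne^{-T}B_M+V_{n+1}=0$. Thus $x_*$ solves (21).

*The error.* Let $f$ be the first vector chosen in iteration $n$. It is orthogonal to $x_n$, while $\langle x_*,f\rangle=\|f\|^2$. By (4),

$$\|x_n-x_*\|^2\ge\|f\|^2=\gamma(r_0)V_n\ge V_n/c.$$

Proposition 2(ii) gives the stated bound, whichever numbers $M_i$ the method has chosen.

If some inner loop never ends, use the same construction for that loop with $M=\infty$, $o=0$ and $V_{n+1}=0$. This is valid because $w_k$ and $B_k$ tend to zero geometrically. □

*Proof (Theorem 1)* Choose $\hat\mu>\mu$, $\hat\nu<\nu$ and $\hat\delta<\delta$ close to $\mu,\nu,\delta$, and mark the corresponding quantities with hats. By Proposition 2(iv), and since $c<\kappa^2\mu$, we can arrange that

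$$\sigma_*<\hat\Lambda_1,\qquad \hat\lambda(\sigma_*)\le\chi(\sigma_*+\varepsilon),\qquad \frac{\hat\mu-\hat\delta}{\hat c}\ge\frac{1-h}{\kappa^2}.$$

Fix $\alpha_0\in(\hat\delta/L,\alpha)$. To a problem (21) with the hatted constants we associate

$$F(x)=\big(H^{1/2}x,\ \varphi(x)\big),\qquad \varphi(x)=\sqrt{\alpha_0^2+\langle x,Sx\rangle},$$

and we let $J$ be the indicator function of $\mathcal A$. Then $\frac12\|F\|^2$ differs from the objective in (21) by a constant. Moreover,

$$\nabla\varphi=\frac{Sx}\varphi,\qquad \nabla^2\varphi=\frac S\varphi-\frac{Sx\otimes Sx}{\varphi^3}.$$

At $x=0$ we have $\|F\|<\alpha$ and $\|F''\|<L$, and the spectrum of $F'^*F'$ lies in $(\mu,\nu)$. These bounds persist on a ball $\Omega$ whose radius does not depend on $S$. Hence (A1)–(A3) hold whenever $x_*\in\Omega$.

Both $F(x)$ and $F'(x)$ can be computed from $x$ and $Sx$. A deterministic method for $(\mathcal P)$ is therefore also one for (21). Apply Proposition 4 with the hatted constants, with $\sigma=\sigma_*$, and with $V_0$ so small that $x_*\in\Omega$ and $\|x_*\|\le r$. Its two inequalities together give the theorem. □

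The proof is unchanged if step 1 of Definition 1 allows any bounded number of evaluations at total cost $\chi$.

The constants $r,K$ of Theorem 2 depend on the problem only through the margins in (A2), the remainders in (16), and the distance from $x_*$ to the boundary of $\Omega$. These are uniform over the problems just built, once $V_0$ is small. Thus (8) achieves its rate uniformly on the very family that defeats deterministic methods.

### 3.2 Prescribed numbers of inner iterations

*Proof (Theorem 3)* The maximum defining $\sigma_{\rm fix}$ is attained, because $0<\Lambda_M\le T$. Proposition 2(iii), with $\lambda=\chi\sigma_*$, gives (9).

For the lower bound, repeat the construction of Proposition 4. The number $M=M_n$ is now known when the inner loop begins, so the path may depend on it.

If $\Lambda_M<T$, use $r_k=\tau^k(-\Lambda_M)$ for $k<M$. Formula (13), with $t_0=-\Lambda_M$, gives $B_M=0$ and $D_M=e^{-2\Lambda_M}$.

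If $\Lambda_M=T$, use a single degenerate pair. At the first proximal call put $t=-T$, $1/\gamma=\delta\sinh T<c$ and $\tilde f=0$, and choose a fresh $f\in X_-$ with $\|f\|^2=\gamma V_n$. Choose no vectors at the other calls of this loop. Their answers are still determined, because the next $e_i$ consists entirely of vectors chosen later. Identities (22) hold with $w_1=0$ and $B_1=e^{-T}$. Closing the loop as before, with these values, gives $V_{n+1}=e^{-2T}V_n$.

In both cases

$$V_{n+1}=e^{-2\Lambda_M}V_n\ge e^{-2\sigma_{\rm fix}(\chi+M)}V_n.$$

The number $\sigma_{\rm fix}$ is continuous in $(h,\kappa)$ by (24) below. The passage to $(\mathcal P)$ is then the same as for Theorem 1.

For the converse, take a maximizing $M$. If $\Lambda_M<T$, start the clock at $-\Lambda_M$, and in each outer iteration advance $M$ times and reset to $-\Lambda_M$. By Proposition 3, a model outer iteration multiplies $\Psi$ by at most $e^{-2\Lambda_M}$. As in the proof of Theorem 2, near $x_*$ the true factor exceeds this by an arbitrarily small amount.

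If $\Lambda_M=T$, use the same method with a larger value of $\kappa$, for which (A2) remains true. By the last paragraph of Section 4, this value can be chosen so that the new $\Lambda_M$ is smaller than $T$ and arbitrarily close to it. □

To indicate the sizes involved, we give rounded values of the formulas for $h=1/2$, $\kappa=3$ and the plan with $a=0$. It corresponds to $\chi\approx1.09$ and $\sigma_*\approx0.30$. Method (8) makes two inner steps and stops with probability $0.60$, and after each further step it stops with probability $0.73$. The best prescribed count is $M=3$, with $\sigma_{\rm fix}\approx0.287$.

For comparison, consider $M$ proximal gradient steps of size $1/\nu$, as in [11, (19)]. When $J=0$ and $S=-\delta I$, they reduce the error along an eigenvector of $H$ with eigenvalue $\mu$ by the factor $h+(1-h)(1-\kappa^{-2})^M$. For the same data this limits their worst-case exponent to about $0.04$, whatever $M$ is. In this example most of the possible gain comes from the inner solver, and the coin adds about five percent.

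## 4 Auxiliary results

*Proof (Lemma 1)* Let a dot denote the derivation $\sinh\theta(t)\,\frac{\mathrm d}{\mathrm dt}$. Since $U(t^+)=U(t)+1$, equation (2) gives

$$\dot t=\sinh\theta,\qquad \dot\theta=-\frac\delta d\sinh t,\qquad \dot t^+=\sinh\theta^+,\qquad \dot\theta^+=-\frac\delta d\sinh t^+.$$

Both $\psi_1=t+\theta$ and $\psi_2=t^+-\theta^+$ therefore solve $\ddot\psi=-(\delta/d)\sinh\psi$. At $t=-\Lambda_1$ we have $t^+=\theta=\theta^+=\Lambda_1$, so their values and first derivatives agree there. By uniqueness, $\psi_1=\psi_2$ on $\mathcal I$, which is (3).

Equality of their derivatives reads

$$d\sinh\theta-\delta\sinh t=d\sinh\theta^++\delta\sinh t^+.$$

By (2), this is the equality in (4). The left side is positive if $t\le0$, and the right side is positive if $t>0$. The upper bound in (4) is immediate.

The two expressions in (5) agree by (3). The relation $\omega\,(e^\tau)'=e^t$ follows from $\tau'=\sinh\theta^+/\sinh\theta$. Differentiating the second expression in (5), we find

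$$\frac{\dot\omega}\omega=\frac{\delta e^{-\psi_1}}{2d}\left(\frac{e^{2t^+}-1}{\sinh\theta(t^+)}-\frac{e^{2t}-1}{\sinh\theta(t)}\right).$$

The function $(e^{2t}-1)/\sinh\theta(t)$ is strictly increasing on $(-T,0]$ and on $[0,T)$, so $\dot\omega>0$. At the left end of $\mathcal I$ only $\theta$ tends to zero, and at the right end only $\theta^+$ does. Hence the range of $\omega$ is $(0,\infty)$. □

We finish with a closed form for $\Lambda_M$. Let $\operatorname{sn}$ be the Jacobi elliptic sine with parameter (squared modulus)

$$m=\frac{(1-h)(\kappa^2+h)}{(1+h)(\kappa^2-h)}\in(0,1),$$

and let $\mathbf K$ be its quarter period. By (14), the substitution $\tanh(t/2)=\sqrt{(1-h)/(1+h)}\;y$ turns $\mathrm dt/\sinh\theta(t)$ into a constant multiple of $\mathrm dy/\sqrt{(1-y^2)(1-my^2)}$. It sends $T$ to $1$ and $\Lambda_1$ to $\sqrt{(1+h)/(\kappa^2+h)}$. Therefore

$$\tanh\frac{\Lambda_M}2=\sqrt{\frac{1-h}{1+h}}\ \operatorname{sn}\big(\min\{M\phi,\mathbf K\}\big),\qquad \operatorname{sn}\phi=\sqrt{\frac{1+h}{\kappa^2+h}},\quad 0<\phi<\mathbf K. \tag{24}$$

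In particular, $\Lambda_M=T$ exactly when $M\ge\mathbf K/\phi$. The ratio $\mathbf K/\phi$ is continuous in $\kappa$ and tends to infinity as $\kappa\to\infty$. If it is at most $M$, we can therefore increase $\kappa$ until it exceeds $M$ by as little as we wish. By (24), $\Lambda_M$ is then smaller than $T$ and as close to it as we wish.
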